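# A Sharp Lower Bound for Quasinormal Descriptions of Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The tailored penalty function for a mathematical program with vanishing constraints (MPVC) is exact under pseudonormality, under quasinormality, and under their directional versions. We ask whether the directional conditions cover any new feasible set when constraints may be rewritten locally by $C^1$ functions of the same variables. They do not if no abnormal multiplier is negative on a biactive constraint $H_i\ge0$. In general they do, already with one biactive constraint. With two, we give a system of linear and quadratic functions on $\mathbb R^3$ that satisfies Gfrerer's first-order condition for metric subregularity. In the maximum norm ball of radius $\delta$, its feasible set is at distance at least $(1/4-o(1))\delta^2$ from every MPVC feasible set that is quasinormal at the reference point. The constant $1/4$ is attained, and under the first-order condition two biactive constraints are necessary.

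**Keywords:** Mathematical programs with vanishing constraints, Pseudonormality, Directional constraint qualification, Exact penalty, Lower bound

## 1. Introduction

We study the feasible set $X$ of the MPVC

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le0,\quad i=1,\dots,p;\qquad h_j(x)=0,\quad j=1,\dots,l;\\
& H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,m,
\end{aligned}\tag{1.1}
$$

where $f$ is locally Lipschitz and the constraint functions are $C^1$ on $\mathbb R^n$. The $i$-th vanishing constraint is *biactive* at $x^*$ if $G_i(x^*)=H_i(x^*)=0$. The tailored penalty function of Hoheisel, Kanzow and Outrata [1] is $P_\alpha=f+\alpha r$, where

$$
r=\sum_{i=1}^p g_i^{+}+\sum_{j=1}^l|h_j|+\sum_{i=1}^m\big[(-H_i)^{+}+(\min\{G_i,H_i\})^{+}\big].\tag{1.2}
$$

It is *exact* at a local minimizer $x^*$ of (1.1) if $x^*$ locally minimizes $P_\alpha$ for all large $\alpha$.

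Exactness was proved in [1] under a Mangasarian–Fromovitz condition (MFCQ) adapted to MPVC. Hu, Zhang, Chen and Tang [2], building on [3, 4], weakened this to MPVC-generalized pseudonormality. Khare and Nath [5, 6] weakened it to quasinormality. The directional versions of Bai, Ye and Zhang [7] and Benko, Červinka and Hoheisel [8] are weaker again. They include Gfrerer's first- and second-order sufficient conditions for metric subregularity, FOSCMS and SOSCMS [9, 10].

All these conditions concern the constraint functions, and the same set can be described in many ways. For example, constant rank conditions in nonlinear programming reduce to the MFCQ after a local rewriting of the constraints; see Lu [11] and Andreani, da Rosa and Secchin [12]. The latter paper studies such reductions for arbitrary constraint qualifications, by deleting constraints and turning inequalities into equalities. This suggests asking how far the theorem of [2] can be carried by rewriting alone, and in particular whether it reaches the sets covered by the directional conditions.

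We allow any finite number of new inequality, equality and vanishing constraints, but no auxiliary variables. The answer depends on the biactive constraints.

1. Suppose that no abnormal multiplier has $\gamma_i<0$, where $\gamma_i$ is the multiplier of a biactive constraint $H_i\ge0$. This holds for all nonlinear programs. Then directional pseudo- or quasinormality becomes ordinary pseudo- or quasinormality after a rewriting that changes $r$ by a factor $1+o(1)$ (Theorem 3.1). The rewriting preserves the classes $C^1$ and $C^{1,1}$, but in general not $C^2$ (Example 2).
2. With one biactive constraint, FOSCMS still yields no new set (Proposition 3.1). However, SOSCMS yields a set with no quasinormal description (Example 1).
3. With two biactive constraints, FOSCMS yields sets that quasinormal systems approximate no better, up to a constant factor, than linearization does. For these sets we find the least asymptotic error exactly (Theorem 4.1).

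The known examples that separate directional from ordinary normality, such as [8, Example 2.6], concern one fixed description. Our negative results concern all descriptions at once.

## 2. Some Constraint Qualifications and Descriptions for MPVC

Write the constraints as $F(x)\in\Lambda$, where

$$
F=\big(g,h,(G_i,H_i)_{i=1}^m\big),\qquad \Lambda=(-\infty,0]^p\times\{0\}^l\times C^m,\qquad C=\{(a,b):b\ge0,\ ab\le0\}.
$$

Then $r(x)$ is the $l_1$-distance from $F(x)$ to $\Lambda$ [1]. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm.

Near a feasible point $x^*$, inactive constraints can be deleted. An active vanishing constraint that is not biactive reduces to one of $G_i\le0$, $-H_i\le0$ or $H_i=0$. These steps change neither $r$ near $x^*$ nor the multipliers. We therefore assume throughout that
$$x^*=0,\qquad F(0)=0,$$
so that $m$ is the number of biactive constraints. The linearized cone is $L=\{u:\nabla F(0)u\in\Lambda\}$.

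**Definition 2.1** *An abnormal multiplier is a vector $\xi=(\lambda,\mu,(\nu_i,-\gamma_i)_{i=1}^m)$ such that*

$$
\sum_i\lambda_i\nabla g_i(0)+\sum_j\mu_j\nabla h_j(0)-\sum_i\gamma_i\nabla H_i(0)+\sum_i\nu_i\nabla G_i(0)=0,
$$

*with $\lambda\ge0$, $\nu\ge0$ and $\gamma_i\nu_i=0$ for all $i$. The set of these vectors is $M$. For $u\in L\setminus\{0\}$, the set $M(u)$ consists of those $\xi\in M$ for which*

*(i) $\xi_k\nabla F_k(0)^Tu=0$ for every component $k$;*

*(ii) $\gamma_i\ge0$ whenever $\nabla G_i(0)^Tu<0$.*

Conditions (i) and (ii) say that $\xi$ is a limiting normal to $\Lambda$ at $\nabla F(0)u$.

**Definition 2.2** *The system satisfies, at $0$,*

*(i) the generalized MFCQ if $M=\{0\}$;*

*(ii) pseudonormality if there are no $\xi\in M$ and $x^s\to0$ with $\xi^TF(x^s)>0$ for all $s$;*

*(iii) quasinormality if there are no $\xi\in M\setminus\{0\}$ and $x^s\to0$ with $\xi_kF_k(x^s)>0$ for all $s$ and all $k$ with $\xi_k\ne0$.*

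**Definition 2.3** *Directional pseudonormality and directional quasinormality require (ii) and (iii), respectively, for every unit vector $u\in L$, with $M$ replaced by $M(u)$ and only for sequences with $x^s/\|x^s\|\to u$.*

*FOSCMS holds if $M(u)=\{0\}$ for all $u\in L\setminus\{0\}$. For $C^2$ data, SOSCMS holds if $u^T\nabla^2(\xi^TF)(0)u<0$ for all such $u$ and all $\xi\in M(u)\setminus\{0\}$.*

These are the forms that the general definitions take for MPVC [8, Sections 4 and 5]. We use the following known result [8, Theorem 3.2]; for quasinormality see also [5, Theorem 5.2].

**Proposition 2.1** *Each condition in Definitions 2.2 and 2.3 implies directional quasinormality, and hence an error bound*
$$\operatorname{dist}(x,X)\le c\,r(x)\quad\text{near }0.$$

The error bound makes $P_\alpha$ exact for every locally Lipschitz objective. It also gives $\operatorname{dist}(\delta u,X)=o(\delta)$ as $\delta\downarrow0$ for each $u\in L$. In particular, $L$ is the tangent cone of $X$ at $0$.

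**Definition 2.4** *A description of a set $X$ is any system of constraints of the form (1.1) on $\mathbb R^n$, with arbitrary $p,l,m$ and $C^1$ data, whose feasible set agrees with $X$ near $0$. Constraint qualifications for a description refer to the point $0$.*

**Remark 2.1** *In [2], the sign requirement on $H_i$ in quasinormality is imposed only when $\gamma_i>0$. That gives a more restrictive qualification than ours, which follows [6]. Our negative results therefore apply to it as well. Under the hypothesis of Theorem 3.1 the two versions coincide.*

## 3. A Reduction Result for MPVC

**Theorem 3.1** *Suppose that $\gamma\ge0$ for every abnormal multiplier, as is the case when $m=0$. If the system is directionally pseudonormal (directionally quasinormal), then $X$ has a pseudonormal (quasinormal) description whose residual satisfies*
$$\tilde r(x)=(1+o(1))\,r(x)\qquad(x\to0).$$
*If the data are $C^{1,1}$, the new data can be chosen $C^{1,1}$.*

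**Proof.** First replace each equality by two inequalities. This preserves $r$, $L$ and the hypothesis on $\gamma$. It preserves directional pseudonormality because $\xi^TF$ depends only on the difference of the two new multipliers. It preserves directional quasinormality because $h_j$ and $-h_j$ are never both positive.

List the functions $g_i$, $G_i$, $-H_i$ as $c=(c_1,\dots,c_d)$, and put $a_k=\nabla c_k(0)$. Since $\gamma\ge0$, the abnormal multipliers can be identified with the vectors $\xi\in\mathbb R^d_+$ such that $\sum_k\xi_ka_k=0$ and the support of $\xi$ does not contain both functions of one vanishing constraint.

Take the extreme rays of the polyhedral cone $\{\xi\ge0:\sum_k\xi_ka_k=0\}$ whose supports have this property. Denote their generators by $\xi^1,\dots,\xi^N$ and their supports by $S_1,\dots,S_N$. Scale them so that all nonzero entries are at least $1$. Every abnormal multiplier is a nonnegative combination of those $\xi^j$ whose supports lie in its own. Thus pseudonormality and quasinormality are equivalent, respectively, to the validity near $0$, for every $j$, of

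$$
(\xi^j)^Tc(x)\le0\qquad\text{and}\qquad\min_{k\in S_j}c_k(x)\le0.\tag{3.1}
$$

Let $\rho(x)$ be the $l_1$-distance from $\nabla F(0)x$ to $\Lambda$, and put
$$\sigma_k(x)=\max\{\rho(x),|a_k^Tx|\}.$$
We claim that, for some $\varepsilon>0$, the relevant inequality in (3.1) holds whenever

$$
0<\|x\|\le\varepsilon\quad\text{and}\quad\sigma_k(x)\le\varepsilon\|x\|\ \text{ for all }k\in S_j.\tag{3.2}
$$

Otherwise it fails, for a fixed $j$, along a sequence $x^s\to0$ with $x^s/\|x^s\|\to u$ and $\sigma_k(u)=0$ for $k\in S_j$. Then $u\in L$ and $\xi^j\in M(u)$, contrary to the directional hypothesis.

Choose a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that $\|\nabla((\xi^j)^Tc)(x)\|\le\omega(\|x\|)$ near $0$ for all $j$. Set
$$\psi(x)=\int_0^{\|x\|}\omega(t)\,dt.$$
Then $\psi$ is $C^1$, $\psi(x)=o(\|x\|)$, and $(\xi^j)^Tc\le\psi$ near $0$.

Choose smooth functions $\chi_k:\mathbb R^n\setminus\{0\}\to[0,1]$, positively homogeneous of degree zero, with
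$$\chi_k(x)=1\ \text{ if }\sigma_k(x)\ge\varepsilon\|x\|,\qquad \chi_k(x)=0\ \text{ if }\sigma_k(x)\le\varepsilon\|x\|/2.$$
Define the new system by
$$\tilde c_k=c_k-\chi_k\psi,\qquad\tilde c_k(0)=0.$$
Since $\|\nabla\chi_k(x)\|=O(1/\|x\|)$, the function $\tilde c_k$ is $C^1$ and $\nabla\tilde c_k(0)=a_k$. Hence the abnormal multipliers are unchanged. For $C^{1,1}$ data, take $\omega$ linear. Then $\chi_k\psi$ is homogeneous of degree two and smooth away from $0$, so it is $C^{1,1}$.

Fix $j$ and a small $x\neq0$. If (3.2) holds, the relevant inequality in (3.1) passes from $c$ to $\tilde c$, because $\tilde c\le c$. If (3.2) fails, then $\chi_k(x)=1$ for some $k\in S_j$. In that case
$$(\xi^j)^T\tilde c(x)\le(\xi^j)^Tc(x)-\psi(x)\le0,$$
which gives both inequalities. The new system therefore has the required qualification.

It remains to compare the residuals. Where $\rho(x)\ge\varepsilon\|x\|/2$, both residuals equal $\rho(x)+o(\|x\|)$. Where $\rho(x)<\varepsilon\|x\|/2$, each $k$ satisfies either $\chi_k(x)=0$ or $|a_k^Tx|>\varepsilon\|x\|/2$. Thus $\tilde c_k(x)=(1+o(1))c_k(x)$ uniformly in this region, and (1.2) gives $\tilde r=(1+o(1))r$. In particular, the two feasible sets agree near $0$. ■

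For every objective, the old and new penalty functions are therefore exact or inexact together, with the same infimum of exact parameters. So, when $\gamma\ge0$ on $M$, exactness under directional pseudonormality follows from the theorem of [2].

Under FOSCMS, one biactive constraint can be handled without a sign hypothesis. The case $m=0$ of the next statement is folklore.

**Proposition 3.1** *If FOSCMS holds and $m\le1$, then $X$ has a description satisfying the generalized MFCQ.*

**Proof.** If $L=\{0\}$, then $0$ is isolated in $X$, and we use the description $x=0$. Assume that $L\ne\{0\}$.

For $\xi\in M$ and $u\in L$, the terms $\xi_k\nabla F_k(0)^Tu$ sum to zero, and those coming from $g$ and $h$ are nonpositive. If the remaining terms are also nonpositive, all terms vanish. For $m=0$ this gives $M=M(u)=\{0\}$ for any nonzero $u\in L$.

Let $m=1$, with functions $G,H$. Form two nonlinear systems by replacing the vanishing constraint by $H=0$, or by $H\ge0$, $G\le0$. Denote their feasible sets by $X_0,X_1$ and their linearized cones by $L_0,L_1$. Then $X=X_0\cup X_1$ and $L=L_0\cup L_1$.

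Suppose first that $\nabla G(0)^Tu<0$ for all nonzero $u\in L_0$. Then $X=X_1$ near $0$. For nonzero $u\in L_1$, the numbers $\nabla G(0)^Tu$ and $\nabla H(0)^Tu$ are not both zero. Every directional multiplier of the second system therefore has $\gamma\nu=0$ and belongs to $M(u)$. That system satisfies FOSCMS, and the case $m=0$ applies.

Otherwise there is a nonzero $u^0\in L_0$ with $\nabla G(0)^Tu^0\ge0$. Every $\xi\in M$ with $\nu=0$ belongs to $M(u^0)$ and is zero. Hence the first system satisfies the MFCQ. If $L_1=\{0\}$, it describes $X$. If $L_1$ contains some $u^1\ne0$, then any $\xi\in M$ with $\nu>0$ would belong to $M(u^1)$, contradicting FOSCMS. In that case $M=\{0\}$. ■

## 4. A Lower Bound for Quasinormal Descriptions

We begin with two auxiliary results about arbitrary quasinormal systems.

**Lemma 4.1** *A set with a quasinormal description has a quasinormal description, of the same smoothness, in which all functions have nonzero gradients at $0$.*

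**Proof.** Suppose that a function has zero gradient at $0$. The corresponding unit multiplier is then abnormal, and both signs are allowed for $h_j$ and $H_i$. Quasinormality gives, near $0$, respectively
$$g_i\le0,\qquad h_j\equiv0,\qquad H_i\equiv0,\qquad G_i\le0.$$
In the first three cases, delete the constraint. In the last case, replace the vanishing constraint by $-H_i\le0$. The feasible set is locally unchanged and no multipliers are added. Repeat until no such function remains. ■

The next lemma is the key step. A flat sheet of the tangent cone can only come from a function $H_i$. Since $\gamma_i$ has no prescribed sign, quasinormality then forces $H_i$ to describe the boundary even in directions where $G_i$ is strictly negative.

**Lemma 4.2** *Let $Y$ have a quasinormal description and tangent cone $T$ at $0$. Let $e_1,\dots,e_q$ be linearly independent, and put $Q=\{w:e_j^Tw\ge0,\ j=1,\dots,q\}$. Suppose that*

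*(i) $T\subset Q$;*

*(ii) $T$ agrees with $Q$ near a point $u\ne0$ such that $e_j^Tu=0$ for all $j$;*

*(iii) for each $j$, the cone $T$ agrees with the hyperplane $e_j^\perp$ near some point of that hyperplane.*

*Then there are an open cone $V\ni u$ and $C^1$ functions $\hat H_j$, with $\hat H_j(0)=0$ and $\nabla\hat H_j(0)=e_j$, such that near $0$*
$$Y\cap V=\{x\in V:\hat H_j(x)\ge0,\ j=1,\dots,q\}.$$

**Proof.** Use a description as in Lemma 4.1. By Proposition 2.1, its linearized cone is $T$. Since $T$ has interior points, there are no equality constraints. Call the functions $g_i$, $G_i$, $-H_i$ the *signed functions*.

Let $K\subset T$ be the intersection of $\operatorname{int}Q$ with a small open ball about $u$. Each nonzero linear form $\nabla H_i(0)^Tw$ is nonnegative on the open set $K$, and hence positive there. It follows that every signed function $c$ satisfies $\nabla c(0)^Tw\le0$ on $K$. We draw two consequences.

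(a) If $\nabla c(0)$ is a multiple of $e_j$, it is a negative multiple.

(b) Either $\nabla c(0)^Tu<0$, or $\nabla c(0)=-\sum_jb_je_j$ with all $b_j\ge0$.

For (b), suppose that $\nabla c(0)^Tu=0$. Since $u+tw\in K$ for $w\in\operatorname{int}Q$ and small $t>0$, the form $\nabla c(0)^Tw$ is nonpositive on $Q$. Farkas' lemma now applies.

Fix $j$ and choose a point $v$ as in (iii). After moving $v$ slightly within $e_j^\perp$, we may assume that a gradient $\nabla c(0)$ is orthogonal to $v$ only if it is a multiple of $e_j$. By (a), every signed function with $\nabla c(0)^Tv\le0$ then satisfies
$$\nabla c(0)^T(v+te_j)<0\quad\text{for small }t>0.$$
But $v+te_j\notin T$. Hence some signed function has $\nabla c(0)^Tv>0$. Since $v\in T$, this function is some $G_{i_j}$, and $\nabla H_{i_j}(0)^Tv=0$. By the choice of $v$ and (a), a positive multiple $\hat H_j$ of $H_{i_j}$ has gradient $e_j$ at $0$. The indices $i_1,\dots,i_q$ are distinct, because the $e_j$ are independent.

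Moreover, $v\in Q$ and $\nabla G_{i_j}(0)^Tv>0$ exclude the second alternative in (b) for $G_{i_j}$. Therefore

$$\nabla G_{i_j}(0)^Tu<0,\qquad j=1,\dots,q.\tag{4.1}$$

Choose $V$ so that every signed function with $\nabla c(0)^Tu<0$ is negative on $V$ near $0$. Let $c$ be any other signed function, different from the $-H_{i_j}$. By (4.1), it belongs to none of the constraints $i_1,\dots,i_q$. The relation
$$\nabla c(0)+\sum_jb_j\nabla\hat H_j(0)=0$$
from (b) thus defines a nonzero abnormal multiplier, with $\gamma_{i_j}\le0$ and $\nu_{i_j}=0$. By quasinormality, $c\le0$ near $0$ on the set where all $\hat H_j$ are positive. Their gradients are independent, so by continuity $c\le0$ also where all $\hat H_j$ are nonnegative.

Consequently, at a small $x\in V$ with all $\hat H_j(x)\ge0$, every signed function is nonpositive, and $x\in Y$. The reverse inclusion is part of the description. ■

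Let $\varphi:\mathbb R\to\mathbb R$ be $C^1$, with $\varphi(0)=\varphi'(0)=0$, and let it be positive and nondecreasing on $(0,\infty)$. The basic case is $\varphi(t)=t^2$. Let $X_\varphi\subset\mathbb R^3$ be the feasible set of the MPVC with

$$
\begin{aligned}
g_1&=-x_1, & g_2&=\varphi(x_1)-x_2-x_3,\\
H_1&=x_2, & G_1&=x_3-x_1,\\
H_2&=x_3, & G_2&=x_2-x_1.
\end{aligned}\tag{4.2}
$$

Without $g_2$, the feasible set is a cone over a square, two of whose faces continue as flat sheets. The constraint $g_2$ cuts a thin sliver off the edge shared by these two faces.

For sets $X,Y$ containing $0$, put

$$
\Delta_\delta(X,Y)=\max\Big\{\sup_{x\in X,\ \|x\|_\infty\le\delta}\operatorname{dist}_\infty(x,Y),\ \sup_{y\in Y,\ \|y\|_\infty\le\delta}\operatorname{dist}_\infty(y,X)\Big\}.
$$

**Theorem 4.1** *(i) System (4.2) satisfies FOSCMS at $0$. Hence its tailored penalty function is exact at $0$ for every locally Lipschitz objective that has a local minimum on $X_\varphi$ there.*

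*(ii) Every set $Y\subset\mathbb R^3$ containing $0$ and having a quasinormal description satisfies*
$$\liminf_{\delta\downarrow0}\frac{\Delta_\delta(X_\varphi,Y)}{\varphi(\delta)}\ge\frac14.$$
*In particular, $X_\varphi$ has no quasinormal description and no pseudonormal description.*

*(iii) There is a set $Y$, described by a system satisfying the generalized MFCQ, with $\Delta_\delta(X_\varphi,Y)\le\varphi(\delta)/4$ for all small $\delta$.*

**Proof.** (i) The first coordinate of the multiplier equation is $-\lambda_1-\nu_1-\nu_2=0$. The other two coordinates then give

$$
\lambda_1=\nu_1=\nu_2=0,\qquad\gamma_1=\gamma_2=-\lambda_2.\tag{4.3}
$$

Suppose that a multiplier with $\lambda_2>0$ belongs to $M(u)$. Definition 2.1(i) gives $u_2=u_3=0$, and Definition 2.1(ii) gives $\nabla G_1(0)^Tu=-u_1\ge0$. Since $u\in L$ requires $u_1\ge0$, we obtain $u=0$, a contradiction. Thus FOSCMS holds, and Proposition 2.1 gives exactness.

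For the other two parts, let $T$ be the cone defined by (4.2) without $g_2$. Clearly $X_\varphi\subset T$. If $x\in T\setminus X_\varphi$ is small, then $x_1>0$, $0\le x_2,x_3<\varphi(x_1)$ and $3\varphi(x_1)/2\le x_1$. Hence

$$
x+\tfrac12\varphi(x_1)(0,1,1)\in X_\varphi.\tag{4.4}
$$

(ii) Suppose that $\Delta_{\delta_s}(X_\varphi,Y)\le\kappa\varphi(\delta_s)$ for some $0<\kappa<1/4$ and a sequence $\delta_s\downarrow0$.

We first identify the tangent cone of $Y$. Let $\|w\|_\infty<1$. If $w$ is tangent to $Y$, then $\operatorname{dist}(\delta_sw,Y)=o(\delta_s)$ by Proposition 2.1. Since $\varphi(\delta_s)=o(\delta_s)$ and $X_\varphi\subset T$, this implies $w\in T$. Conversely, if $w\in T$, then (4.4) gives $\operatorname{dist}(\delta_sw,X_\varphi)=o(\delta_s)$. Hence $\operatorname{dist}(\delta_sw,Y)=o(\delta_s)$, and $w$ is tangent to $Y$. The tangent cone of $Y$ is therefore $T$.

Apply Lemma 4.2 with $Q=\{w_2\ge0,\ w_3\ge0\}$ and $u=(1,0,0)$. Its hypotheses hold because $T\subset Q$ and $T$ agrees

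- with $Q$ near $u$;
- with $\{w_2=0\}$ near $(1,0,2)$;
- with $\{w_3=0\}$ near $(1,2,0)$.

Thus, near $0$ and within an open cone about $u$,
$$Y=\{\hat H_1\ge0,\ \hat H_2\ge0\},\qquad\nabla\hat H_1(0)=(0,1,0),\quad\nabla\hat H_2(0)=(0,0,1).$$

Write $\delta=\delta_s$ and $\varepsilon=\varphi(\delta)$. Fix $\kappa'$ with $\kappa<\kappa'<1/4$, and put
$$z=(\delta,\kappa'\varepsilon,\kappa'\varepsilon).$$
For large $s$, the point $(\delta,0,\varepsilon)$ lies in $X_\varphi$ and has maximum norm $\delta$. Some $y\in Y$ is therefore within $\kappa\varepsilon$ of it in the maximum norm. In particular, $y_2\le\kappa\varepsilon$, $\|z-y\|=O(\varepsilon)$ and $\hat H_1(y)\ge0$. Continuity of $\nabla\hat H_1$ at $0$ gives
$$\hat H_1(z)=\hat H_1(y)+z_2-y_2+o(\varepsilon)\ge(\kappa'-\kappa)\varepsilon+o(\varepsilon)>0.$$
The same argument with $(\delta,\varepsilon,0)$ gives $\hat H_2(z)>0$. Hence $z\in Y$ for large $s$.

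Since $\|z\|_\infty=\delta$, there is $x\in X_\varphi$ with $\|x-z\|_\infty\le\kappa\varepsilon$. Using $\varphi'(t)\to0$ as $t\to0$, we obtain
$$\varepsilon+o(\varepsilon)=\varphi(x_1)\le x_2+x_3\le2(\kappa+\kappa')\varepsilon.$$
This is impossible because $2(\kappa+\kappa')<1$.

(iii) Let
$$\Psi(x)=x+\tfrac14\varphi(x_1)(0,1,1),\qquad Y=\Psi(T).$$
The map $\Psi$ is a $C^1$ diffeomorphism with derivative $I$ at $0$. Composing the functions that define $T$ with $\Psi^{-1}$ describes $Y$. This description satisfies the generalized MFCQ, by (4.3) with $\lambda_2=0$.

Each $x\in X_\varphi$ is at maximum norm distance $\varphi(x_1)/4$ from $\Psi(x)\in Y$. Conversely, let $x\in T$ be small. Either $x$ or the point in (4.4) lies in $X_\varphi$, and both are at distance $\varphi(x_1)/4$ from $\Psi(x)$. Since $\Psi$ preserves $x_1$ and $\varphi$ is nondecreasing on $[0,\infty)$, the assertion follows. ■

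**Remark 4.1** *No system with an error bound admits a lower bound of larger order. Its linearization $\nabla F(0)x\in\Lambda$ is pseudonormal, and it has an error bound by Robinson's theorem [13]. The two error bounds together give*
$$\Delta_\delta(X,L)=O\Big(\sup_{\|x\|_\infty\le\delta}\|F(x)-\nabla F(0)x\|\Big).$$
*This is $o(\delta)$ in general and $O(\delta^2)$ for $C^{1,1}$ data. Theorem 4.1 attains the order $\delta^2$ with quadratic data. With $C^1$ data it attains every rate $\varphi$ of the stated kind.*

The first example below shows that the sign hypothesis of Theorem 3.1 cannot be dropped even when $m=1$. The second shows that the theorem fails in the class $C^2$.

**Example 1.** Put $\theta(x)=-x_2(2x_1+x_2)$, and consider in $\mathbb R^3$ the system
$$g_1=x_1-x_2,\qquad g_2=-x_1-x_2,\qquad g_3=\theta(x)-x_3,\qquad H=x_3,\qquad G=x_1.$$
The abnormal multipliers satisfy $\lambda_1=\lambda_2=\nu=0$ and $\gamma=-\lambda_3$, so that $\xi^TF=\lambda_3\theta$. A nonzero one belongs to $M(u)$ only if $u_3=0$ and $0\le u_1\le u_2$. For such $u\ne0$ we have $\theta(u)<0$. Hence SOSCMS holds, and so does directional pseudonormality.

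The tangent cone is $T=\{w:w_2\ge|w_1|,\ (w_1,w_3)\in C\}$. It is contained in $\{w_3\ge0\}$. It agrees with this half-space near $u=(-1,2,0)$, and with $\{w_3=0\}$ near $(1,2,0)$.

If $X$ had a quasinormal description, Lemma 4.2 would show that its tangent cone at $\delta u$ is a half-space for small $\delta>0$. Near $\delta u$, however,
$$X=\{x:x_3\ge0,\ x_3\ge\theta(x)\},\qquad\theta(\delta u)=0,\qquad\nabla\theta(\delta u)=(-4\delta,-2\delta,0).$$
Its tangent cone there is a proper wedge. Thus $X$ has no quasinormal description.

**Example 2.** Put
$$q_0=0,\qquad q_1=x_1^2+5x_1x_2+2x_2^2,\qquad q_2=2x_1^2+5x_1x_2+x_2^2,$$
and let $X\subset\mathbb R^3$ be defined by the five inequalities
$$-x_1\le0,\qquad-x_2\le0,\qquad-x_3\le0,\qquad x_3-q_1\le0,\qquad x_3-q_2\le0.$$
Every abnormal multiplier gives $\xi^TF=-\lambda_4q_1-\lambda_5q_2$ with $\lambda_3=\lambda_4+\lambda_5$ and $\lambda_1=\lambda_2=0$. Both forms are positive at the nonzero points of $L=\{u_1,u_2\ge0,\ u_3=0\}$. Hence SOSCMS holds, and Theorem 3.1 provides a pseudonormal $C^{1,1}$ description.

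Suppose that $X$ has a quasinormal $C^2$ description, and choose it as in Lemma 4.1. The set $X$ is the closure of its interior. So there are no equality constraints, and each $H_i$ is positive on a dense subset of $X$ near $0$. Consequently, near $0$, the set $X$ is where all signed functions are nonpositive. At each boundary point near $0$, one of these functions vanishes.

For each $j\in\{0,1,2\}$, the boundary of $X$ contains the graph of $q_j$ over an open sector of the plane. There are finitely many signed functions. Hence one of them, say $c_j$, vanishes at $(\delta a,\delta^2q_j(a))$ along a sequence $\delta\downarrow0$ for each of infinitely many pairwise nonparallel vectors $a$.

It follows that $\nabla c_j(0)$ is a nonzero multiple of $(0,0,1)$. The zero set of $c_j$ is therefore a $C^2$ graph over the $(x_1,x_2)$-plane. The quadratic part of this graph agrees with $q_j$ in infinitely many directions, so the graph has the form
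$$x_3=q_j(x_1,x_2)+o(x_1^2+x_2^2).$$
Since $c_j\le0$ on $X$, the function $c_0$ is positive below its graph, whereas $c_1$ and $c_2$ are positive above theirs.

These three functions are distinct, and a constraint contains at most two functions. Choose $j\in\{1,2\}$ so that $c_j$ and $c_0$ belong to different constraints. Their gradients at $0$ point in opposite directions, and so define a nonzero abnormal multiplier. Since $q_j(1,-1)=-2$, both $c_0$ and $c_j$ are positive at $(\delta,-\delta,-\delta^2)$ for small $\delta>0$. This contradicts quasinormality. Thus $X$ has no quasinormal $C^2$ description, even if vanishing constraints are used.

## References

1. T. Hoheisel, C. Kanzow, J. V. Outrata. "Exact penalty results for mathematical programs with vanishing constraints," *Nonlinear Analysis*, vol. 72, pp. 2514–2526, 2010.
2. Q. Hu, H. Zhang, Y. Chen, M. Tang. "An improved exact penalty result for mathematical programs with vanishing constraints," *Journal of Advances in Applied Mathematics*, 2018.
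3. D. P. Bertsekas, A. E. Ozdaglar. "Pseudonormality and a Lagrange multiplier theory for constrained optimization," *Journal of Optimization Theory and Applications*, vol. 114, pp. 287–343, 2002.
4. C. Kanzow, A. Schwartz. "Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications and improved exact penalty results," *SIAM Journal on Optimization*, vol. 20, pp. 2730–2753, 2010.
5. A. Khare, T. Nath. "Enhanced Fritz John stationarity, new constraint qualifications and local error bound for mathematical programs with vanishing constraints," arXiv:1805.02186.
6. T. Nath, A. Khare. "On an exact penalty result and new constraint qualifications for mathematical programs with vanishing constraints," arXiv:1806.00632.
7. K. Bai, J. J. Ye, J. Zhang. "Directional quasi/pseudo-normality as sufficient conditions for metric subregularity," *SIAM Journal on Optimization*, vol. 29, 2019; arXiv:1904.02772.
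8. M. Benko, M. Červinka, T. Hoheisel. "Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs," arXiv:1906.08337.
9. H. Gfrerer. "First order and second order characterizations of metric subregularity and calmness of constraint set mappings," *SIAM Journal on Optimization*, vol. 21, pp. 1439–1474, 2011.
10. H. Gfrerer, D. Klatte. "Lipschitz and Hölder stability of optimization problems and generalized equations," *Mathematical Programming*, vol. 158, pp. 35–75, 2016.
11. S. Lu. "Implications of the constant rank constraint qualification," *Mathematical Programming*, vol. 126, pp. 365–392, 2011.
12. R. Andreani, M. da Rosa, L. D. Secchin. "A new constant-rank-type condition related to MFCQ and local error bounds," *Optimization Online*, 2025, revised 2026.
13. S. M. Robinson. "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
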